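# MULTI-STEP EXPECTILES AND PERCENTILES IN AUTOREGRESSION: CHARACTERIZATIONS OF LINEARITY UNDER VERY SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional percentiles can be estimated by asymmetric least squares when the conditional distributions form a location and scale family. A first-order autoregression with additive noise has this property one step ahead. This paper asks whether a nonlinear one can have it further ahead. Suppose that the noise has a positive density and a zero-free characteristic function $\varphi$ which, with its derivative, decays faster than $\exp(-L|k|\log|k|)$ for every $L$. Normal noise is an example. We prove that the autoregressive function must be linear if the property holds at a single horizon $m\ge2$, on an interval where that function is continuous and non-constant. Exponential decay of $\varphi$ is not enough. For a class of noise distributions with a normal component, we also prove that a nonlinear model with constant two-step prediction variance exists if and only if $\varphi(2k)=\varphi(k)^2$ for some $k>0$. Thus normal noise admits no such model, whereas an arbitrarily small proportion of contamination can produce one.

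*Abbreviated title:* Multi-step Expectiles and Percentiles.

*Some key words:* Asymmetric least squares; Entire function; Expectile; Location and scale family; Nonlinear prediction; Percentile.

## 1 Introduction

In a linear autoregression, the initial value moves the predictive distribution without altering its width or its shape. In a nonlinear autoregression with additive noise, the same is true one step ahead. Yao and Tong (1996) made good use of this fact. Building on Newey and Powell (1987) and Efron (1991), they showed that every percentile curve of a location and scale model is an expectile curve, and can therefore be estimated by asymmetric least squares (ALS). For their noisy quadratic map, however, they noted that the model is lost two and three steps ahead, and that the predictive intervals then vary in width. It is natural to ask whether this is unavoidable. Is there a nonlinear system whose multi-step percentile curves are still expectile curves? Is there one which is equally predictable from every initial value?

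Earlier work does not seem to settle either question. Yao and Tong (1994) described the dependence of the prediction variance on the initial value through a small-noise expansion, which cannot decide exact constancy at a fixed noise level. Gouriéroux and Lee (2025) remarked that a conditionally normal autoregression does not remain conditionally normal at longer horizons unless it is linear. There the shape is prescribed, whereas for us it is unknown. In causal inference, Cai et al. (2019) showed by example that a chain of additive noise models need not be an additive noise model. Meier et al. (2025) related nonlinearity to the failure of an additive decomposition in the original noise variables. The ALS method needs only a decomposition in distribution, and Example 2 below shows that this is strictly weaker. In the opposite direction, many nonlinear maps are known to preserve the Cauchy family (Pitman and Williams 1967, Letac 1977).

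In this paper, we show that under very smooth noise a constant shape at any one horizon $m\ge2$ implies linearity. No moments, growth bounds or monotonicity are assumed. Under a stronger condition on the noise, we determine exactly when a nonlinear system can have constant two-step variance, and show that no such system has constant variance at a later horizon. In particular, if $N$ is standard normal and $\mathrm{Var}\,f(y+N)$ is finite and the same for all $y$, then $f$ is linear.

Section 2 formulates the two questions and gives examples. The theorems are stated in Section 3 and proved in Section 4.

## 2 Shape and Width

Consider the model
$$Z_t=f(Z_{t-1})+\epsilon_t,\qquad t\ge1, \tag{2.1}$$
where $f$ is a Borel function and the $\epsilon_t$ are independent copies of $\epsilon$, which has density $g$ and characteristic function $\varphi$. Throughout, $I$ is an open interval on which $f$ is continuous and not constant. We call $f$ *linear* if $f(z)=a+bz$ almost everywhere. A dot denotes a derivative.

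Given $Z_0=x$, the distribution of $Z_m$ depends on $x$ only through $y=f(x)$. We denote it by $P_{m,y}$, and its mean and variance, when they exist, by $u_m(y)$ and $V_m(y)$.

### 2.1 Shape

Distributions are *of one type* if they are images of each other under increasing affine maps. Let $Y$ have a finite mean and a positive density. Its $\alpha$-percentile $\xi_\alpha$ is its $\omega$-expectile for
$$\omega=\omega(\alpha)=\frac{E(\xi_\alpha-Y)^+}{E|Y-\xi_\alpha|}. \tag{2.2}$$
Write $\omega_m(\alpha,x)$ for this level when $Y$ has distribution $P_{m,f(x)}$. The $m$-step $\alpha$-percentile curve is an expectile curve on $I$ precisely when $\omega_m(\alpha,\cdot)$ is constant there. By Proposition 1 of Yao and Tong (1996), this is so if the distributions are of one type. The following converse uses a differential equation, in the manner of Koenker (1993) and Zou (2014).

**Proposition 1.** Suppose that two distributions have finite means and positive real-analytic densities on $\mathbf R$. If their functions (2.2) agree on a set with an accumulation point in $(0,1)$, they are of one type.

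**Proof.** Take the means to be zero and put $\ell(\alpha)=E(\xi_\alpha-Y)^+>0$. The functions $\xi$, $\ell$ and $\omega=\ell/(2\ell-\xi)$ are real-analytic, so the two functions $\omega$ agree on $(0,1)$. From $\xi=(2-1/\omega)\ell$ and $\dot\ell=\alpha\dot\xi$, we obtain
$$\frac{\dot\ell}{\ell}=\frac{\alpha\dot\omega}{\omega\{\omega(1-\alpha)+\alpha(1-\omega)\}}.$$
Hence $\omega$ determines $\ell$, and then $\xi$, up to a positive factor. ∎

### 2.2 Width

We measure width by the variance. Since $V_2(y)=\mathrm{Var}\,f(y+\epsilon)+\mathrm{Var}\,\epsilon$, the two-step question is whether $\mathrm{Var}\,f(y+\epsilon)$ can be free of $y$. For $f(z)=A\cos kz$, direct calculation gives
$$\mathrm{Var}\,f(y+\epsilon)=\tfrac12A^2\Big(1-|\varphi(k)|^2+\mathrm{Re}\big[e^{2iky}\{\varphi(2k)-\varphi(k)^2\}\big]\Big). \tag{2.3}$$
This is constant whenever
$$\varphi(2k)=\varphi(k)^2. \tag{2.4}$$
We call the noise *resonant* if (2.4) has a root $k>0$. Normal noise is not resonant.

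### 2.3 Examples

**Example 1.** Let $C(\zeta)$ be the Cauchy distribution with location $\mathrm{Re}\,\zeta$ and scale $\mathrm{Im}\,\zeta>0$. The map $T(z)=z-1/z$ preserves the upper half-plane. Poisson's formula, applied to $e^{itT}$ with $t>0$, gives the classical fact that $T$ carries $C(\zeta)$ to $C(T(\zeta))$ (cf. Letac 1977). With $f=T/2$ and Cauchy noise, the predictive distributions are therefore Cauchy at every horizon. Here and in the next example, $f(0)$ is arbitrary.

**Example 2.** Heavy tails are not essential. Let $g(z)=\pi^{-1}\mathrm{sech}\,z$, so that $\varphi(k)=\mathrm{sech}(\pi k/2)$ and $\epsilon$ is distributed as $\log|C|$ for a standard Cauchy variable $C$. Take $f(z)=\log|2\sinh z|$. Then $f(y+\epsilon)$ is distributed as $\log|T(e^yC)|$. Since $T(ie^y)=2i\cosh y$, we have, given $Z_0=x$,
$$Z_2\overset{d}{=}\log\{2\cosh f(x)\}+\epsilon_1+\epsilon_2 .$$
All two-step percentile and expectile curves of this nonlinear model are parallel, although the noise is not resonant.

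**Example 3.** Let $\epsilon$ have distribution $(1-\gamma)N(0,1)+\gamma N(0,\lambda^2)$, with $0<\gamma<1$. The difference $\varphi(2k)-\varphi(k)^2$ is negative for small $k>0$. At $k=\lambda^{-1/2}$ it tends to $\gamma(1-\gamma)$ as $\lambda\to\infty$. So the noise is resonant for large $\lambda$, however small $\gamma$ is. The nearly normal noise used by Yao and Tong (1996) is also resonant: it has $\varphi(k)=(\sin u/u)^{48}$ with $u=0.075k$, and (2.4) holds when $\tan u=u$.

That last noise is bounded, and falls outside the theorems of Section 3. For bounded noise, a fold in $f$ gives a more elementary obstruction to constant shape.

**Proposition 2.** Let $\epsilon$ be bounded, let $f$ and $g$ be continuous, and let $m\ge2$. Suppose that $\dot f(z_0)=0$ at a point where the continuous density of $Z_{m-1}$ given $Z_0=x_0$ is positive. If the distributions $P_{m,f(x)}$ are of one type for $x$ near $x_0$, then they are identical for $x$ near $x_0$.

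**Proof.** Write $Z_m\overset d=M(x)+S(x)W$, where the mean $M$ and standard deviation $S$ are continuous. By Hadamard's factorization, $\varphi$ has a complex zero $\zeta\ne0$. The characteristic function of $W$ is entire and vanishes at $S(x)\zeta$, so $S$ is constant. Cancelling $\varphi$, we find that the distribution $\nu_x$ of $f(Z_{m-1})$ is $\nu_{x_0}$ translated by $d(x)=M(x)-M(x_0)$.

The set $D$ of points $v$ at which $\nu_{x_0}(v-r,v+r)/r\to\infty$ as $r\downarrow0$ is Lebesgue null. For $x$ near $x_0$, the density of $Z_{m-1}$ remains positive at $z_0$, so $\dot f(z_0)=0$ gives $f(z_0)-d(x)\in D$. Being continuous, $d$ is constant near $x_0$. ∎

For a quadratic map the distributions cannot be identical, because $M$ is then a non-constant polynomial.

## 3 Characterizations of Linearity

We use two conditions on the noise. Below, $N$ is a standard normal variable and $c$ is a finite constant whose value may change.

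**(A1)** The density $g$ is continuous and positive. The function $\varphi$ is continuously differentiable and has no real zeros. For every $L>0$,
$$|\varphi(k)|+|\dot\varphi(k)|=O(e^{-L|k|\log|k|})\quad\text{as }|k|\to\infty.$$

**(A2)** $\epsilon=\sigma N+\eta$, where $\sigma>0$ and $\eta$ is independent of $N$, with zero mean and finite variance. The characteristic function $\varphi_\eta$ has no real zeros, and $\log|\varphi_\eta(k)|=o(k^2)$ as $|k|\to\infty$.

Condition (A2) implies (A1). It covers normal noise, the contaminated normal noise of Example 3, and every centred infinitely divisible noise with finite variance and a non-zero normal part. Condition (A1) also covers symmetric stable noise of index greater than one.

**Theorem 1.** *Assume (A1), and let $m\ge2$.*

*(i) If the conditional distributions of $Z_m$ given $Z_0=x$, $x\in I$, are of one type, then $f$ is linear.*

*(ii) Suppose that $f$ is not linear and that these distributions have finite means. Then the levels $\alpha$ for which the $m$-step $\alpha$-percentile curve is an expectile curve on $I$ have no accumulation point in $(0,1)$.*

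**Theorem 2.** *Assume (A2). Suppose that $Ef^2(y+\epsilon)<\infty$ for all real $y$, and that $\mathrm{Var}(Z_2|Z_0=x)$ is constant on $I$. Then $f$ agrees almost everywhere with an entire function whose derivative is bounded on $\mathbf R$. A nonlinear $f$ satisfying these hypotheses exists if and only if the noise is resonant.*

**Theorem 3.** *Assume (A2), and suppose that $\mathrm{Var}(Z_m|Z_0=x)$ is constant on $I$ for some $m\ge3$. Then $f$ is linear in each of the following cases:*

*(i) $f$ agrees almost everywhere with an entire function of at most linear growth on $\mathbf R$;*

*(ii) the hypotheses of Theorem 2 hold.*

Theorem 1(ii) marks the limit of the ALS percentile method. Suppose that the expectile estimators are consistent uniformly over a compact set of levels, and that a common level $\hat\omega$ is chosen from this set. Consistency for the $\alpha$-percentile at $x$ then forces $\hat\omega\to\omega_m(\alpha,x)$ in probability. For a nonlinear model, this can hold throughout $I$ only at isolated levels $\alpha$, whatever rule is used to choose $\hat\omega$.

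Examples 1 and 2, whose maps have one singular point, show that exponential decay cannot replace the rate in (A1). Among symmetric stable distributions, Theorem 1(i) thus holds for every index above one and fails at index one. The condition on zeros cannot simply be dropped either. If $\epsilon$ is the sum of a normal and an independent $U[0,1]$ variable, and $f$ has period one, then $P_{2,y}$ does not depend on $y$. Example 2 also shows that the criterion of Theorem 2 can fail without (A2).

We leave open the rates between exponential decay and (A1). We also do not know whether Theorem 3 holds without (i) or (ii).

## 4 Proofs

Both main arguments continue the initial value into the complex plane. For Theorem 1, the first and last noise terms make the predictive density entire in two variables. A varying scale would then rotate the real line through all directions, and Liouville's theorem forbids this. For Theorem 2, constant variance makes the square of the conditional mean as smooth as a normal convolution. The mean itself is then smooth enough for the noise to be removed.

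Deducing growth bounds from positivity is an idea familiar from Cramér's (1936) decomposition theorem. The rescaling in Lemma 2 is of Wiman–Valiron type.

### 4.1 Proof of Theorem 1

In this subsection we assume (A1).

**Lemma 1.** The density $g$ is entire, and $\int g(x+ir)dx=1$ for all real $r$. Put
$$G(s)=\sup_{|r|\le s}\Big\{\int|g(x+ir)|dx+\sup_x|g(x+ir)|\Big\}.$$
For every $\delta>0$ there is a constant $c_\delta$ such that $\log G(s)\le c_\delta e^{\delta s}$ for $s\ge0$.

**Proof.** Fourier inversion gives the extension $g(x+ir)=(2\pi)^{-1}\int e^{-ikx}h_r(k)dk$, where $h_r(k)=e^{kr}\varphi(k)$. For $|r|\le s$,
$$|h_r(k)|+|\dot h_r(k)|\le c_L(1+s)e^{-|k|}e^{(s+1)|k|-L|k|\log|k|}\le c_L(1+s)e^{-|k|}\exp\{Le^{(s+1)/L}\}.$$
Now $\sup_x|g(x+ir)|\le\|h_r\|_1$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int|g(x+ir)|dx\le c(\|h_r\|_2+\|\dot h_r\|_2)$. The bound follows on taking $L=1/\delta$. Finally, $\int g(x+ir)dx=h_r(0)=1$. ∎

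**Lemma 2.** Let $p$ be a non-constant entire function, real on $\mathbf R$, with $n(s)\equiv\sup_x|p(x+is)|\le ce^{c|s|}$. Then $s^{-1}\log n(s)$ tends to a limit $K\in(0,\infty)$ as $s\to\infty$. Further, there are points $z_j$ with $|p(z_j)|\to\infty$ such that, for all real $t$,
$$|p(z_j+t)/p(z_j)|\le2,\qquad p(z_j+t)/p(z_j)\to e^{-iKt}.$$

**Proof.** The function $\log n$ is even, and is convex by the three-lines theorem. Its slope therefore increases to a finite limit $K\ge0$. If $K=0$, then $p$ is bounded and hence constant. So $K>0$, and $n(s+r)/n(s)\to e^{Kr}$ locally uniformly in $r$.

Choose $z_j$ with $\mathrm{Im}\,z_j=j$ and $|p(z_j)|\ge n(j)/2$. By Montel's theorem, a subsequence of $p(z_j+\cdot)/p(z_j)$ converges to an entire function $p_*$ with $p_*(0)=1$ and $|p_*(x+ir)|\le2e^{Kr}$. Then $p_*(z)e^{iKz}$ is bounded, so it equals 1. ∎

**Lemma 3.** Let $\Pi(z,du)$ be any Markov kernel on $\mathbf R$, and let $Q_y$ have density
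$$q(y,v)=\iint g(v-u)\,\Pi(z,du)\,g(z-y)\,dz.$$
Suppose that the $Q_y$, $y\in\mathbf B$, are of one type, where $\mathbf B\subset\mathbf R$ has a finite accumulation point. Then there is a real $\beta$ such that $Q_y$ is $Q_0$ translated by $\beta y$, for every real $y$.

**Proof.** *Step 1: continuation of the density.* For bounded Borel $\psi$, the integral $\int\psi(z)g(z-y)dz$ is entire in $y$, because Cauchy's formula and Lemma 1 supply an integrable majorant locally in $y$. Hence $q$ is entire on $\mathbf C^2$, and for complex arguments
$$|q(y,v)|\le G(|\mathrm{Im}\,y|)\,G(|\mathrm{Im}\,v|),\qquad\int_{\mathbf R}q(y,v)dv=1. \tag{4.1}$$
The distribution function of $\epsilon$ is entire and bounded on horizontal strips. So the distribution function $F(y,v)$ of $Q_y$ is also entire on $\mathbf C^2$. On $\mathbf R^2$ we have $q>0$.

*Step 2: continuation of the location and scale.* By the implicit function theorem, the median $M(y)$ and the interquartile range $S(y)>0$ of $Q_y$ are real-analytic on $\mathbf R$. For real $s$, the function $F\{y,M(y)+S(y)s\}$ is constant on $\mathbf B$, and therefore on $\mathbf R$. Differentiating in $y$ gives
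$$-\frac{\partial_yF(y,v)}{q(y,v)}=a(y)+b(y)v,\qquad b=\dot S/S,\quad a=\dot M-bM, \tag{4.2}$$
for real $y$ and $v$. Taking $v=0$ and $v=1$ shows that $a$ and $b$ extend meromorphically to $\mathbf C$. For each real $v$, (4.2) is then an identity between meromorphic functions of $y$.

Fix $y_0\in\mathbf C$. By (4.1), there are two distinct real values of $v$ with $q(y_0,v)\ne0$. For both of them $a+bv$ is holomorphic at $y_0$, and hence so are $a$ and $b$. Thus $a$ and $b$ are entire. It follows that $S=e^B$ with $B$ entire, and that $M$, which solves $\dot M=a+bM$, is entire. By the identity theorem,
$$w(s)\equiv S(y)\,q\{y,M(y)+S(y)s\} \tag{4.3}$$
is an entire function of $s$ which does not depend on $y\in\mathbf C$. On $\mathbf R$ it is a probability density.

*Step 3: the scale is constant.* Otherwise the harmonic function $\mathrm{Im}\,B$ is unbounded, so $S$ takes every argument on some closed disc $\Delta$. Let $s$ be any complex number with $|s|>\max_\Delta|M|/\min_\Delta|S|$. The product $S(y)s$ has argument $\pi/2$ at one point of $\Delta$ and $-\pi/2$ at another. Hence $\mathrm{Im}\{M(y)+S(y)s\}$ changes sign on $\Delta$, and vanishes at some $y\in\Delta$. Using this $y$ in (4.3) and (4.1), we get
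$$|w(s)|\le G(0)\sup_{y\in\Delta}|S(y)|\,G(|\mathrm{Im}\,y|).$$
So $w$ is bounded on $\mathbf C$ and therefore constant, which is impossible for a density.

*Step 4: the location is linear.* By Step 3, there is a characteristic function $\chi$ such that, for real $t$ and $y$,
$$\chi(t)e^{itM(y)}=\varphi(t)\iint e^{itu}\,\Pi(z,du)\,g(z-y)\,dz.$$
Both sides are entire in $y$, and the right side has modulus at most $G(|\mathrm{Im}\,y|)$. Take $t=\pm t_0$, where $t_0>0$ and $\chi(t_0)\neq0$. This gives
$$|\mathrm{Im}\,M(y)|\le c+t_0^{-1}\log G(|\mathrm{Im}\,y|).$$
Schwarz's formula gives $|\dot M(y)|\le2\max_{|z-y|=1}|\mathrm{Im}\,M(z)|$. By Lemma 1, $\sup_x|\dot M(x+is)|=O(e^{\delta|s|})$ for every $\delta>0$. Lemma 2 now shows that $\dot M$ is constant. ∎

**Proof of Theorem 1.** We prove slightly more than (i). Let $Z_1=y+\epsilon_1$ and $Z_j=f_j(Z_{j-1})+\epsilon_j$ for $2\le j\le m$, where each Borel function $f_j$ is continuous and non-constant on some open interval $I_j$. Suppose that the distributions of $Z_m$ are of one type for $y$ in a set $\mathbf B$ with a finite accumulation point. We show by induction on $m$ that $f_2,\dots,f_m$ are linear. Part (i) is the case $f_j=f$, $\mathbf B=f(I)$.

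Apply Lemma 3 with $\Pi(z,\cdot)$ the distribution of $f_m(Z_{m-1})$ given $Z_1=z$. Writing $\psi_t(z)=E(e^{itZ_m}|Z_1=z)$, we obtain
$$E\psi_t(y+\epsilon)=\chi_0(t)e^{it\beta y}\quad\text{for all real }y,$$
where $\chi_0$ is the characteristic function of $Q_0$. The function $\chi_0(t)e^{it\beta z}/\varphi(t\beta)$ satisfies the same equation. By Wiener's theorem, convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$. So the two functions agree almost everywhere. Using rational $t$ and then continuity in $t$, we find a null set $D$ such that the distribution of $Z_m-\beta z$ given $Z_1=z$ is the same for all $z\notin D$.

If $m>2$, the induction hypothesis applies to the chain $Z_2,\dots,Z_m$ with the set $f_2(I_2\setminus D)$, which is dense in the interval $f_2(I_2)$. Hence $f_3,\dots,f_m$ are linear, and their slopes are non-zero. For every $m\ge2$ we therefore have $Z_m=bf_2(z)+R$ almost surely given $Z_1=z$, where $b\neq0$ and $R$ is a fixed affine function of $\epsilon_2,\dots,\epsilon_m$. Thus $bf_2(z)-\beta z$ is constant off $D$, and the induction is complete.

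For (ii), Step 1 shows that every $P_{m,y}$ has a positive real-analytic density. If the levels in question had an accumulation point in $(0,1)$, Proposition 1 and part (i) would make $f$ linear. ∎

### 4.2 Proof of Theorem 2

We now assume (A2), and rescale so that $\sigma=1$. For an entire function $h$, put
$$\|h\|_s=\sup_{x\in\mathbf R}\frac{|h(x+is)|}{1+|x|}.$$
If $h$ is Borel and $E|h(x+N)|<\infty$ for all real $x$, then $\mathcal Gh(x)=Eh(x+N)$ extends to an entire function. Taking the modulus of the normal kernel gives
$$|\mathcal Gh(x+ir)|\le e^{r^2/2}E|h(x+N)|. \tag{4.4}$$
We also set $\theta=\sqrt{3/2}$, for which
$$E\exp\{(s+\theta N)^2/4\}=2e^{s^2}. \tag{4.5}$$

**Lemma 4.** There is a function $\kappa$, depending only on the noise, with $c_0=\int(1+|t|)|\kappa(t)|dt<\infty$ and the following property. Let $a$ be Borel with $E|a(x+\epsilon)|\le c(1+|x|)$. Suppose that the entire extension of $u(x)=Ea(x+\epsilon)$ satisfies $\|u\|_s\le ce^{s^2/4}$ for all real $s$. Then $a$ agrees almost everywhere with the entire function
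$$\tilde a(z)=E\int u(z+t+i\theta N)\kappa(t)dt, \tag{4.6}$$
and
$$\|\tilde a\|_s\le c_0E\|u\|_{s+\theta N}\le ce^{s^2}. \tag{4.7}$$

**Proof.** By (A2), the function $e^{-k^2/4}/\varphi_\eta(k)$ and its first two derivatives are $O(e^{-k^2/8})$. It therefore equals $\int e^{ikt}\kappa(t)dt$ for some $\kappa$ with $(1+t^2)\kappa\in L^2$, and this gives $c_0<\infty$. The convolution $\kappa*g$ has transform $e^{-3k^2/4}$, so it is the density of $\theta N$.

The function $H(z)=\int u(z+t)\kappa(t)dt$ is entire, with $\|H\|_s\le c_0\|u\|_s$. For real $x$, Fubini's theorem gives $H(x)=Ea(x+\theta N)$. By (4.5), $\tilde a(z)=EH(z+i\theta N)$ is entire and satisfies (4.7).

Let $N'$ be an independent copy of $N$. Since $N'+iN$ is rotation invariant, the mean value property gives
$$E\tilde a(x+\theta N')=EH\{x+\theta(N'+iN)\}=H(x).$$
Thus $E(a-\tilde a)(x+\theta N)=0$ for all real $x$. Uniqueness for two-sided Laplace transforms gives $a=\tilde a$ almost everywhere. ∎

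**Lemma 5.** Suppose that $V_m$ is finite on $\mathbf R$ and constant on $f(I)$. Then $V_m$ is constant on $\mathbf R$, $u_m$ is entire, $\dot u_m$ is bounded on $\mathbf R$, and $\|u_m\|_s\le ce^{s^2/4}$.

**Proof.** Let $N$ be the normal part of $\epsilon_1$. Conditioning on $y+N$ shows that $u_m=\mathcal Gh_1$ and $u_m^2+V_m=\mathcal Gh_2$ for some functions $h_1$ and $h_2\ge0$. So $u_m$ and $V_m$ are entire, and $V_m$ equals a constant $v$. For real $y$,
$$|\dot u_m(y)|=|\mathrm{Cov}(N,Z_m)|\le\sqrt v.$$
Hence $u_m$ has at most linear growth on $\mathbf R$. By (4.4),
$$|u_m(x+is)|^2\le v+e^{s^2/2}\{u_m(x)^2+v\},$$
which gives the last assertion. ∎

**Proof of Theorem 2.** If the noise is resonant, (2.3) provides a nonlinear example. Now let $f$ be any function satisfying the hypotheses, and write $u(x)=u_2(x)=Ef(x+\epsilon)$. By Lemma 5, there is a constant $v_0\ge0$ such that
$$Ef^2(z+\epsilon)=u(z)^2+v_0 \tag{4.8}$$
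for all real $z$. In particular, $E|f(x+\epsilon)|\le c(1+|x|)$. By Lemma 4 we may replace $f$ by its entire version, which satisfies $\|f\|_s\le ce^{s^2}$. Since $E\epsilon^2<\infty$, both (4.8) and the relation $u(z)=Ef(z+\epsilon)$ extend to complex $z$.

Fix $s$, and put $h(x)=Ef^2(x+is+\eta)$. Then
$$|h(x)|\le c\|f\|_s^2(1+|x|)^2,\qquad \mathcal Gh(z)=u(z+is)^2+v_0.$$
From (4.4), with $c$ independent of $r$ and $s$,
$$\|u\|_{s+r}\le c(1+\|f\|_s)e^{r^2/4}. \tag{4.9}$$
Substituting this in the first inequality of (4.7) and using (4.5), we obtain
$$\|f\|_{s+d}\le c(1+\|f\|_s)\qquad\text{for all }s\text{ and all }|d|\le1.$$
Iteration gives $\|f\|_s\le ce^{c|s|}$. By (4.9) with $r=0$, the same kind of bound holds for $u$.

We now use the following form of the Phragmén–Lindelöf theorem (Boas 1954, Theorem 6.2.4): an entire function of exponential type $\tau$, bounded by $A$ on $\mathbf R$, is bounded by $Ae^{\tau|s|}$ on $\mathbf R+is$. It applies to $\dot u$, by Cauchy's estimates and Lemma 5. Differentiating (4.6) then gives
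$$\sup_x|\dot f(x+is)|\le ce^{c|s|}.$$
This proves the first assertion.

Suppose that $f$ is not linear, and take $K>0$ and $z_j$ from Lemma 2 with $p=\dot f$. Let $\epsilon'$ be an independent copy of $\epsilon$. By (4.8),
$$E\Big\{\int_{\epsilon'}^{\epsilon}\frac{p(z_j+t)}{p(z_j)}dt\Big\}^2=\frac{E\{f(z_j+\epsilon)-f(z_j+\epsilon')\}^2}{p(z_j)^2}=\frac{2v_0}{p(z_j)^2}\to0 .$$
The squared integral has modulus at most $4(\epsilon-\epsilon')^2$. Dominated convergence yields
$$0=E\big(e^{-iK\epsilon}-e^{-iK\epsilon'}\big)^2=2\{\varphi(-2K)-\varphi(-K)^2\}.$$
Taking complex conjugates shows that $K$ is a root of (2.4). ∎

### 4.3 Proof of Theorem 3

By Theorem 2, case (ii) is contained in case (i). Changing $f$ on a null set does not affect any $P_{j,y}$, so we take $f$ to be entire. If it is a polynomial, the growth condition makes it linear. Suppose that it is not a polynomial.

We have $u_1(y)=y$ and $u_j(y)=E(u_{j-1}\circ f)(y+\epsilon)$. Every $u_j$ is entire and of at most linear growth on $\mathbf R$, and every $V_j$ is finite. By Lemma 5, the bound
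$$\|u_j\|_s\le ce^{s^2/4} \tag{4.10}$$
holds for $j=m$.

Whenever (4.10) holds with $j\ge3$, Lemma 4 shows that the entire function $u_{j-1}\circ f$ has order at most two. Pólya (1926) proved that if a composition of entire functions has finite order and the inner function is not a polynomial, then the outer function has order zero. Hence $\{u_{j-1}(z)-u_{j-1}(0)\}/z$ has exponential type zero. It is bounded on $\mathbf R$, so the Phragmén–Lindelöf and Liouville theorems make it constant. Thus $u_{j-1}$ is linear, and (4.10) holds for $j-1$.

Descending from $j=m$ to $j=3$, we conclude that $u_2$ is linear. Formula (4.6), with $u=u_2$ and $a=f$, then shows that $f$ is linear. This contradicts our supposition. ∎

## References

Boas, R.P. (1954). *Entire Functions.* Academic Press, New York.

Cai, R., Qiao, J., Zhang, K., Zhang, Z. and Hao, Z. (2019). Causal discovery with cascade nonlinear additive noise models. arXiv:1905.09442.

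Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, **41**, 405-414.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, **1**, 93-125.

Gouriéroux, C. and Lee, Q. (2025). Identification of impulse response functions for nonlinear dynamic models. arXiv:2506.13531.

Koenker, R. (1993). When are expectiles percentiles? (Solution). *Econometric Theory*, **9**, 526-527.

Letac, G. (1977). Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.*, **67**, 277-286.

Meier, D., Hiremath, S., Ghosal, P. and Gan, K. (2025). When additive noise meets unobserved mediators: bivariate denoising diffusion for causal discovery. arXiv:2506.23374.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819-847.

Pitman, E.J.G. and Williams, E.J. (1967). Cauchy-distributed functions of Cauchy variates. *Ann. Math. Statist.*, **38**, 916-918.

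Pólya, G. (1926). On an integral function of an integral function. *J. London Math. Soc.*, **1**, 12-15.

Yao, Q. and Tong, H. (1994). Quantifying the influence of initial values on nonlinear prediction. *J. R. Statist. Soc. B*, **56**, 701-725.

Yao, Q. and Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *J. Nonparametric Statist.*, **6**, 273-292.

Zou, H. (2014). Generalizing Koenker's distribution. *J. Statist. Plann. Inference*, **148**, 123-127.
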